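# ROOT MIXTURES: THE CAPACITY OF GAUSSIAN PROPOSALS FOR PRF ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive random features (PRF) make softmax attention linear in the sequence length, at the price of Monte Carlo variance. The sampling law with the least variance is the square root of a Gaussian mixture. The capacity theorem of GMProp shows that mixtures of spherical Gaussians approach this optimum, using a grid of order at least $\varepsilon^{-3d}$ components for relative excess $\varepsilon$ in dimension $d$. We determine how many components are needed. When the query–key sums lie in a ball of radius $R\ge1$, the worst-case number is $\big(\Theta(R\sqrt{\log(1/\varepsilon)})\big)^d$, with universal constants, for every $\varepsilon$ between $e^{-d}$ and a universal threshold. For smaller $\varepsilon$ the count stays polylogarithmic in $1/\varepsilon$. The upper bound holds for arbitrary pair weights and does not depend on the number of pairs. The lower bound allows every component its own width, and two pairs already force a count exponential in $d$. We also show that resampling, which leaves the mixture family, comes within $\varepsilon$ of the optimum at polynomial offline cost and without bias.

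## 1 INTRODUCTION

PRF attention writes the kernel $\kappa(q,k)=e^{q^\top k}$ as an integral of positive features and estimates it from $m$ draws (Choromanski et al., 2021). With importance weights, the draws may follow any positive density, and that choice affects only the variance.

**The optimal proposal.** Sernau et al. (2024) found the best density for independent queries and keys. The GMProp paper (Anonymous, 2027, Theorem 1) extends this to arbitrary pair weights: the optimum $\psi^*$ is proportional to the root of a Gaussian mixture centred at the *pair sums* $q_i+k_j$. Because the normalizing constant is unknown, GMProp samples from a mixture of $C$ spherical Gaussians in its place.

**What is known about capacity.** The justification is Theorem 2 of that paper, which shows that the best $C$-component variance tends to the optimum. Its proof uses a grid whose size grows at least like $\varepsilon^{-3d}$, plus one component per pair sum. The theorem also treats an exactly solvable symmetric case and gives a covering bound for tightly clustered sums. It gives no lower bound on $C$.

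**The component count.** We replace this limit statement by upper and lower bounds that match, up to a factor $e^{O(d)}$, in the radius, the dimension and the accuracy at once, for accuracies down to $e^{-d}$ (Theorem 1). The count is set by the square root. Where two pair sums compete, $\psi^*$ has a complex branch point close to the real space, and only narrow Gaussians can imitate it. A narrow spherical Gaussian is narrow in all $d$ directions, so many of them are needed.

## 2 PRELIMINARIES

**PRF attention.** Let $p_I$ be the density of $\mathcal N(0,I_d)$ and $\phi^+_\omega(x)=e^{\omega^\top x-\|x\|^2/2}$. Then

$$p_I(\omega)\phi^+_\omega(q)\phi^+_\omega(k)=\kappa(q,k)\,\mathcal N(\omega\mid q+k,I_d). \tag{1}$$

For $\omega$ drawn from a positive density $r$, the left side divided by $r(\omega)$ is unbiased for $\kappa(q,k)$. A *pair law* puts weights $\mathcal P_{ij}$ on finitely many pairs $(q_i,k_j)$. We write $V(r)$ for the variance of this one-draw estimate, averaged over the pair law.

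**The root mixture.** List the distinct pair sums of positive weight as $x_1,\dots,x_P$. Let $a_p^2$ be the total of $\mathcal P_{ij}\kappa(q_i,k_j)^2$ over the pairs with sum $x_p$, and put

$$v_p(\omega)=a_pe^{-\|\omega-x_p\|^2/2},\qquad h=\sum_pv_p^2,\qquad Z=\int\sqrt h,\qquad \psi^*=\frac{\sqrt h}{Z}.$$

By equation 1, $V(r)+\mathbb E_{q,k}\kappa^2=(2\pi)^{-d}\int h/r$. Writing $S^*=V(\psi^*)+\mathbb E_{q,k}\kappa^2=(2\pi)^{-d}Z^2$ gives the identity of Anonymous (2027, Lemma 1),

$$\frac{V(r)-V(\psi^*)}{S^*}=\int\frac{(\psi^*)^2}{r}-1=\chi^2(\psi^*\|r). \tag{2}$$

Every finite list $(x_p,a_p)$ with $a_p>0$ comes from a pair law, up to a common factor in the $a_p$: take $q_p=k_p=x_p/2$ and $\mathcal P_{pp}\propto a_p^2e^{-\|x_p\|^2/2}$.

**Capacity.** Let $V_C$ be the infimum of $V(r)$ over all mixtures $r=\sum_{j\le C}\lambda_j\mathcal N(\mu_j,\sigma_j^2I_d)$, and let

$$e_C=\frac{V_C-V(\psi^*)}{S^*}$$

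be the *relative excess*. As in the earlier capacity theorem, the input gauge is held fixed. Define $N(d,R,\varepsilon)$ as the least $C$ such that $e_C\le\varepsilon$ for every pair law whose sums lie in a ball of radius $R$ in $\mathbb R^d$.

**Constants.** The letters $c$ and $K$ denote positive universal constants that may change from line to line. Numbered constants stay fixed. Throughout, $\ell=\log(1/\varepsilon)$.

## 3 METHOD

### 3.1 THE COMPONENT COUNT

**Theorem 1** (Capacity, proved in Appendices A.1 and A.2)**.** *There is a universal $\varepsilon_0>0$ such that for all $d\ge1$, $R\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$\frac1\ell\Big(cR\sqrt\ell\Big)^d\ \le\ N(d,R,\varepsilon)\ \le\ \Big(KR\sqrt\ell\,\big(1+\ell/d\big)\Big)^d. \tag{3}$$

*Moreover, for two pair sums at distance $1$ with $a_1=a_2$, the condition $e_C\le\varepsilon$ forces $C\ge(c\sqrt\ell)^{d-1}$.*

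When $\ell\le d$, both $\ell^{1/d}$ and $1+\ell/d$ are at most $2$, so the bounds match:

$$\log N(d,R,\varepsilon)=d\log R+\frac d2\log\log\frac1\varepsilon+O(d).$$

For $d\ge3$ and sufficiently small $\varepsilon_0$, they also give $\log N=\Theta(d\log(R\ell))$ at every $\varepsilon\le\varepsilon_0$. Inverting equation 3 gives a rate in $C$.

**Corollary 1** (Rate)**.** *Put $y=C^{1/d}/R$. If $y\ge K$, every pair law with sums in a ball of radius $R\ge1$ satisfies*

$$V_C\le V(\psi^*)+S^*\exp\big(-c\min\{y^2,(dy)^{2/3}\}\big).$$

*If $K\le y\le\sqrt d$, the supremum of $e_C$ over these pair laws is $\exp(-\Theta(C^{2/d}/R^2))$.*

*Proof.* Take $\ell=c\min\{y^2,(dy)^{2/3}\}$ with $c$ small. The right side of equation 3 is then at most $(Ry)^d=C$. For the second claim take $\ell$ to be a large constant times $y^2$. Then $\ell=O(d)$ and the left side exceeds $C$. □

### 3.2 WHY THE SQUARE ROOT IS EXPENSIVE

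**The comparison.** The normalized mixture $h$ can be approximated to $L^1$ error $e^{-d}$ with $(K(1+R/\sqrt d))^d$ components (Lemma 4). Our lower bounds use only $L^1$ closeness to $\psi^*$. For $R=\sqrt d$ and $\ell=d$, taking the root therefore raises the worst-case count from $e^{O(d)}$ to $d^{\,d}e^{O(d)}$.

**The construction.** We run a diffusion backwards from $\psi^*$ for a short time, using a truncated Taylor series, and treat the result as a mixing density. The main estimate is that the time can be of order $1/(\min\{R^2,d+\ell\}\,\ell)$. It uses the fact that $\psi^*$ is exactly a mixture of $P$ strongly log-concave densities.

**The obstruction.** On a complex line through a region where two pair sums compete, $h$ has a simple zero. The square of a Gaussian mixture has only zeros of even order. We make this conflict quantitative and find that such regions must be covered by narrow components. A heavy-tailed random choice of the $a_p$ makes distant pair sums compete on a constant fraction of the mass of $\psi^*$.

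### 3.3 REACHING THE OPTIMUM BY RESAMPLING

The exponential cost belongs to the mixture family, and the unknown $Z$ can be avoided cheaply. We apply resampled importance sampling (Talbot et al., 2005). Put

$$A=\sum_pa_p,\qquad g_0=\sum_p\frac{a_p}{A}\mathcal N(x_p,I_d),\qquad f=(2\pi)^{-d/2}\sqrt h,\qquad \gamma=\frac f{g_0}.$$

Here $g_0$ is the dominating mixture of Anonymous (2027, Lemma 3). Draw $n$ independent candidates from $g_0$, and let $\bar\gamma$ be the average of $\gamma$ over them. Select $\omega_1,\dots,\omega_m$ from the candidates, with replacement and with probabilities proportional to $\gamma$. The estimator is

$$\hat\kappa(q,k)=\frac{\bar\gamma}{m}\sum_{s=1}^m\frac{p_I(\omega_s)}{f(\omega_s)}\,\phi^+_{\omega_s}(q)\,\phi^+_{\omega_s}(k). \tag{4}$$

**Proposition 1** (Resampling, proved in Appendix A.3)**.** *The estimator in equation 4 is positive and unbiased at every $(q,k)$, and*

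$$\mathbb E_{q,k}\operatorname{Var}\hat\kappa(q,k)\le\frac{V(\psi^*)}m+\frac{\sqrt P\,S^*}{n}.$$

Thus $n=\lceil m\sqrt P/\varepsilon\rceil$ gives relative excess $\varepsilon$ after $O(mP^{3/2}d/\varepsilon)$ offline operations. Inference still uses $m$ weighted PRF.

## 4 RELATED WORK

**Random-feature attention.** Farzam et al. (2026) compute $\psi^*$ for Gaussian inputs, where it is itself Gaussian. Otsuka et al. (2026) determine the order of the minimax error of unbiased random features on a ball. These results concern the optimal variance. Theorem 1 concerns the size of a proposal that attains it.

**Approximation by finite Gaussian mixtures.** The closest two-sided result we know is that of Ma et al. (2024). They determine the component count in one dimension when the target is a location mixture and the components share its width. Their lower bound uses moment matrices and relies on that common width. Free widths are treated for one-dimensional and radial profiles in *Sharp Gaussian Approximation on the Line* (2026), and Nguyen (2026) studies which densities can be approximated in Kullback–Leibler divergence.

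**Borrowed techniques.** Correcting a mixing density and then restoring its positivity follows Kruijer et al. (2010) and, for analytic targets on the line, Scricciolo (2012). Lemma 4 is the local moment matching of Zhang (2009) and Ma et al. (2024), with the dimension tracked. Defensive components go back to Hesterberg (1995) and also appear in the GMProp proof. The Poisson invariance in Lemma 7 is familiar from max-stable processes and spin glasses (de Haan, 1984; Ruelle, 1987). What we add is the derivative bound of Lemma 2 and the branch-point argument of Appendix A.2.

## 5 CONCLUSION

In the worst case, spherical Gaussian proposals need $(\Theta(R\sqrt{\log(1/\varepsilon)}))^d$ components to come within $\varepsilon$ of the optimal PRF second moment, for $e^{-d}\le\varepsilon\le\varepsilon_0$, and that many always suffice. When $\ell\gg d$ our bounds differ by a factor $\ell\,(K\ell/d)^d$, which we have not closed. The lower bound does not cover full covariance matrices. The constants are not optimized, so the theorem describes scaling and gives no numerical prediction for a particular head.

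## A PROOFS

**Notation for the proofs.** Write $\psi=\psi^*$, $M=d+\ell$ and $\psi(E)=\int_E\psi$. The vector $z$ is standard Gaussian. Translating the pair sums and the mixture together preserves $\chi^2(\psi\|r)$, so we assume $\|x_p\|\le R$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. The constant $\varepsilon_0$ is chosen after all the others.

### A.1 THE UPPER BOUND

Put $w_p=v_p^2/h$. Let $\Omega\sim\psi$ and, given $\Omega$, let $X=x_p$ with probability $w_p(\Omega)$. We also use

$$\sqrt{h(\omega)}=e^{-\|\omega\|^2/2+\Lambda(\omega)},\qquad \Lambda(\omega)=\tfrac12\log\sum_pa_p^2e^{2x_p^\top\omega-\|x_p\|^2}.$$

The function $\Lambda$ is convex, and $\nabla\Lambda=\sum_pw_px_p$ has norm at most $R$. All its higher derivatives are bounded, so $\psi$ is a Schwartz function.

**Lemma 1** (Tails)**.** *There is a mixture $g$ of at most $(10R)^d$ spherical Gaussians with $\psi\le K^dg$. Moreover,*

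$$\mathbb E\,e^{\|\Omega-X\|^2/4}\le K^d,\qquad \mathbb E\,e^{|X^\top\Omega|/R^2}\le70.$$

*Proof.* Partition $\mathbb R^d$ into unit cubes $Q$ with centres $o_Q$. Put $b_Q=(\sum_{x_p\in Q}a_p^2)^{1/2}$ and $b=\sum_Qb_Q$. The cubes with $b_Q>0$ lie in the ball of radius $R+\sqrt d$, so there are at most $(10R)^d$ of them. On $Q$ we have $h\ge b_Q^2e^{-d}$, hence $Z\ge e^{-d/2}b$.

Set $g=\sum_Q(b_Q/b)\mathcal N(o_Q,4I_d)$ and $\tilde h=\sum_pa_p^2e^{-\|\omega-x_p\|^2/2}\ge h$. For $x\in Q$ we have $\|\omega-x\|^2\ge\frac12\|\omega-o_Q\|^2-d/4$. Subadditivity of the root gives

$$\sqrt{\tilde h}\le e^{d/16}(8\pi)^{d/2}\,b\,g\le K^dZg.$$

This proves the domination. By Cauchy–Schwarz, $\sum_pv_p^2e^{\|\omega-x_p\|^2/4}\le(h\tilde h)^{1/2}$. The first expectation is therefore at most $Z^{-1}\int\tilde h^{1/2}\le K^d$.

Given $X=x_p$, the density of $\Omega$ is proportional to

$$v_p^2/\sqrt h\ \propto\ \exp\big(-\|\omega\|^2/2+2x_p^\top\omega-\Lambda(\omega)\big).$$

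Integration by parts shows that its mean is $\bar\omega_p=2x_p-\mathbb E[\nabla\Lambda(\Omega)\mid X=x_p]$, of norm at most $3R$. The Hessian of its negative logarithm is at least $I_d$. Any such density satisfies $\mathbb E e^{y^\top(\Omega-\bar\omega_p)}\le e^{\|y\|^2/2}$ for all $y$, by the Bakry–Émery criterion and Herbst's argument (Bakry et al., 2014, Chapter 5). Taking $y=\pm x_p/R^2$ bounds the second expectation by $2e^{7/2}<70$. □

**The diffusion.** Put $R_*=\min\{R,\sqrt M\}$. For a random vector $\xi$ with density $f$, let $T_tf$ be the density of

- $e^{-t/2}\xi+\sigma_tz$ with $\sigma_t^2=1-e^{-t}$, if $R\le\sqrt M$ (the *Ornstein–Uhlenbeck case*);
- $\xi+\sigma_tz$ with $\sigma_t^2=t$, if $R>\sqrt M$ (the *heat case*).

Extended linearly, $T_t$ is a semigroup of $L^1$ contractions that preserve integrals. Let $\mathcal L$ be its generator, and put $k=\lceil4\ell\rceil$.

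**Lemma 2** (Powers of the generator)**.** *There is a function $Y\ge0$ such that*

$$\frac{|\mathcal L^j\psi|}{j!}\le Y^j\psi\quad(1\le j\le k),\qquad \int Y^k\psi\le(KR_*^2\ell)^k.$$

*Proof.* We have

$$\frac{T_{s^2}\psi(\omega)}{\psi(\omega)}=\mathbb E_z\sqrt{H(s)},\qquad H(s)=\sum_pw_p(\omega)e^{E_p(s)}, \tag{5}$$

with $E_p$ as follows. In the heat case, direct substitution gives

$$E_p(s)=-2s\,z^\top(\omega-x_p)-s^2\|z\|^2,\qquad\text{and we set}\quad B_p=1+|z^\top(\omega-x_p)|+\|z\|.$$

In the Ornstein–Uhlenbeck case, reversibility with respect to $p_I$ gives $T_t(p_Ie^\Lambda)(\omega)=p_I(\omega)\mathbb E_ze^{\Lambda(e^{-t/2}\omega+\sigma_tz)}$. Hence

$$E_p(s)=2(e^{-s^2/2}-1)x_p^\top\omega+2\varsigma(s)\,x_p^\top z,\qquad\text{and we set}\quad B_p=1+|x_p^\top z|+|x_p^\top\omega|^{1/2}.$$

Here $\varsigma(s)=s\sqrt{(1-e^{-s^2})/s^2}$. On $|s|\le1$ the radicand is within $e-2<1$ of $1$, so $\varsigma$ is holomorphic there and $|\varsigma(s)|\le2|s|$. Also $|e^{-s^2/2}-1|\le|s|^2$ there.

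In both cases $|E_p(s)|\le6$ for complex $|s|\le1/B_p$. Put $B=e^6(\sum_pw_pB_p^{2k})^{1/(2k)}$. By Cauchy's estimate and Hölder's inequality, the $i$-th Taylor coefficient of $H$ has modulus at most $B^i$ for $1\le i\le2k$.

Let $H_0$ be the Taylor polynomial of $H$ of degree $2k$. Since $H(0)=1$, we have $|H_0-1|\le\frac12$ on $|s|\le1/(3B)$. On that disc $\sqrt{H_0}$ is holomorphic and $|\sqrt{H_0}-1|\le1$. The Taylor coefficients of $\sqrt H$ and $\sqrt{H_0}$ agree up to order $2k$, so the $i$-th one has modulus at most $(3B)^i$.

We may differentiate equation 5 under the expectation because the derivatives of $\Lambda$ are bounded. The coefficient of $s^{2j}$ on its left side is $\mathcal L^j\psi/(j!\,\psi)$. By Jensen's inequality, the first claim holds with $Y=(\mathbb E_z(3B)^{2k})^{1/k}$.

It remains to show that $B_p$, evaluated at $(\omega,x_p)=(\Omega,X)$ with $z$ independent, has $L^{2k}$ norm at most $KR_*\sqrt k$. In the Ornstein–Uhlenbeck case, $X^\top z$ has norm at most $R\sqrt{2k}$, and $|X^\top\Omega|^{1/2}$ has norm at most $KR\sqrt k$ by Lemma 1. In the heat case, $\|z\|$ and $\|\Omega-X\|$ have norm at most $K\sqrt{d+k}\le K\sqrt M$, the latter by Lemma 1. Then $z^\top(\Omega-X)$ has norm at most $K\sqrt{kM}$. □

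**Lemma 3** (A continuous mixture)**.** *There are a width $\sigma\ge c/(R_*\sqrt\ell)$ and a probability measure $\nu$ such that $r_1=\nu*\mathcal N(0,\sigma^2I_d)$ satisfies $\chi^2(\psi\|r_1)\le\varepsilon/2$, and $\nu(\|x\|>\rho)\le4\psi(\|\omega\|>\rho)$ for all $\rho$.*

*Proof.* Take $t=c/(R_*^2\ell)\le R_*^{-2}$, with $c$ so small that $\int(tY)^k\psi\le10^{-k}$. Put $F_s=\sum_{j<k}(-s)^j\mathcal L^j\psi/j!$. The derivative of $T_sF_s$ telescopes:

$$\frac{\mathrm d}{\mathrm ds}T_sF_s=\frac{(-s)^{k-1}}{(k-1)!}\,T_s\mathcal L^k\psi.$$

Integrating gives $\|T_tF_t-\psi\|_1\le t^k\|\mathcal L^k\psi\|_1/k!\le10^{-k}$.

*Positivity.* Where $tY\le\frac12$, Lemma 2 gives $0\le F_t\le2\psi$. Elsewhere it gives $|F_t|\le2(2tY)^k\psi$, whose integral is at most $2\cdot5^{-k}$. So $f_0=F_t\mathbf 1\{tY\le\frac12\}$ satisfies $\|T_tf_0-\psi\|_1\le3\cdot5^{-k}$. Its normalization $f_1=f_0/\int f_0$ is a density with

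$$f_1\le4\psi,\qquad \|T_tf_1-\psi\|_1\le\eta:=6\cdot5^{-k}\le6\varepsilon^6.$$

*A floor.* Jensen's inequality in equation 5 gives $T_t\psi/\psi\ge\exp\big(\frac12\sum_pw_p\mathbb E_zE_p(\sqrt t)\big)$. So $(\psi/T_t\psi)^2$ is at most $e^{td}\le e$ in the heat case, and at most $\sum_pw_pe^{t|x_p^\top\omega|}$ in the other. By Lemma 1, in both cases

$$\int\psi\,(\psi/T_t\psi)^2\le70. \tag{6}$$

*The divergence.* Put $\delta=\varepsilon/20$ and $r_1=T_t\big((1-\delta)f_1+\delta\psi\big)$. This has the stated form and tails, with $\sigma^2=\sigma_t^2\ge t/2$. Let $E=\{r_1<\psi/4\}$. Outside $E$ we have $|\psi-r_1|\le3r_1$. On $E$ we have $T_tf_1<\psi/2$, so $\psi(E)\le2\eta$. Using $r_1\ge\delta T_t\psi$, Cauchy–Schwarz and equation 6,

$$\int\frac{(\psi-r_1)^2}{r_1}\le3\|\psi-r_1\|_1+\int_E\frac{\psi^2}{r_1}\le3(\eta+2\delta)+\frac{\sqrt{140\eta}}{\delta}.$$

The right side is $0.3\,\varepsilon+O(\varepsilon^2)$, which is at most $\varepsilon/2$. □

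**Lemma 4** (Local moment matching)**.** *Let $\nu$ be a probability measure on a ball of radius $R'$, and let $n\ge d$ be an integer. There is a probability measure $\nu'$ with at most $\big(1+2R'/(\sigma\sqrt n)\big)^d(9en/d)^d$ atoms such that $\|(\nu-\nu')*\mathcal N(0,\sigma^2I_d)\|_1\le e^{-n}$.*

*Proof.* Rescale so that $\sigma=1$. Split the ball into at most $(1+2R'/\sqrt n)^d$ cells, each inside a closed ball of radius $\sqrt n$. By the triangle inequality it suffices to treat one cell, with unit mass and with its ball centred at the origin.

Carathéodory's theorem gives a measure $\nu'$ on that ball with the same moments up to degree $8n$ and at most $\binom{8n+d}{d}\le(9en/d)^d$ atoms. Put $\pi=\nu-\nu'$. Cauchy–Schwarz gives

$$\|\pi*p_I\|_1^2\le\int\frac{(\pi*p_I)^2}{p_I}=\iint e^{x^\top x'}\,\mathrm d\pi(x)\,\mathrm d\pi(x')\le4\sum_{j>8n}\frac{n^j}{j!}\le e^{-2n}.\qquad\square$$

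*Proof of the upper bound in Theorem 1.* Let $n=\lceil K_1M\rceil$, with $K_1\ge1$ fixed below. By Lemma 1, the measure $\nu$ of Lemma 3 puts mass at most $e^{-n}$ outside the ball of radius $R'=R+K\sqrt n$. Condition it on that ball and apply Lemma 4. This gives a finite mixture $r_2$ with $\|r_2-r_1\|_1\le3e^{-n}$.

Set $r=(1-\delta)r_2+\delta g$, where $\delta=\varepsilon/20$ and $g$ is from Lemma 1. The set $E=\{r_2<(1-\delta)r_1\}$ has $r_1(E)\le3e^{-n}/\delta$, so $\psi(E)^2\le r_1(E)\int\psi^2/r_1\le6e^{-n}/\delta$. Therefore

$$\int\frac{\psi^2}{r}\le\frac{1+\varepsilon/2}{(1-\delta)^2}+\frac{K^d}{\delta}\sqrt{\frac{6e^{-n}}{\delta}}.$$

For $K_1$ large the last term is at most $\varepsilon/10$, and the total is at most $1+\varepsilon$.

Finally, $R_*\max\{R,\sqrt M\}=R\sqrt M$ implies $R'/(\sigma\sqrt n)\le KR\sqrt\ell$. So $r$ has at most $(KR\sqrt\ell\,M/d)^d+(10R)^d$ components, and equation 2 completes the proof. □

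### A.2 THE LOWER BOUND

**Ridge points.** Fix $\delta_0=e^{-42}$ and let $\Delta\ge1$. For $p\ne q$ and a point $\omega$, put

$$u=\frac{x_p-x_q}{\|x_p-x_q\|^2},\qquad b=\log\frac{v_p(\omega)}{v_q(\omega)},\qquad \beta=u^\top(x_p+x_q-2\omega).$$

We call $\omega$ a *ridge point of size $\Delta$* if, for some $p\ne q$,

$$\|x_p-x_q\|\ge\Delta,\quad |b|\le1,\quad |\beta|\le1,\quad \sum_{l\ne p,q}v_l(\omega)^2e^{8|u^\top(x_l-\omega)|}\le\delta_0\,v_p(\omega)v_q(\omega). \tag{7}$$

Each $v_l^2$ extends to the complex line through $\omega$ by $v_l(\omega+\zeta u)^2=v_l(\omega)^2e^{2\zeta u^\top(x_l-\omega)-\zeta^2\|u\|^2}$. At a ridge point $\|u\|\le1/\Delta\le1$, so for $|\zeta|\le4$,

$$H(\zeta):=\frac{h(\omega+\zeta u)}{v_p(\omega)v_q(\omega)}=e^{\beta\zeta-\zeta^2\|u\|^2}\big(e^{\zeta+b}+e^{-\zeta-b}\big)+\mathrm{rem}(\zeta),\qquad |\mathrm{rem}(\zeta)|\le e^{-26}. \tag{8}$$

For real $\zeta\in[-4,4]$ each of the two main terms is at least $e^{-25}$. Hence $v_p$ and $v_q$ are strictly the two largest of the $v_l$ along this whole segment.

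**Lemma 5** (Wide components miss a ridge)**.** *Let $\omega$ be a ridge point of size $\Delta$. Let $r'$ be a finite nonnegative combination of spherical Gaussians of widths at least $\sigma$, and put $\lambda=(\Delta\sigma)^{-2}$. Then*

$$\int_{-4}^4|r'-\psi|(\omega+\zeta u)\,\mathrm d\zeta\ \ge\ e^{-K(1+\lambda)}\,\psi(\omega).$$

*Proof.* The function $F(\zeta)=Zr'(\omega+\zeta u)/\sqrt{v_p(\omega)v_q(\omega)}$ is entire. Put $W=F^2-H$ and $\eta=\int_{-4}^4|F-\sqrt H|$. Since $H(0)\le K$, it suffices to show $\eta\ge e^{-K(1+\lambda)}$, and we may assume $\eta\le1$.

*A point where $W$ is large.* Consider the circle of radius $\frac12$ about $-b+i\pi/2$. It lies in $\{|\zeta|\le\frac52,\ \operatorname{Im}\zeta\ge1\}$. The main term of equation 8 has exactly one zero inside it, and that zero is simple. On the circle its modulus is at least $2\sin(\frac12)e^{-35/4}>2e^{-10}$.

If $|W|<e^{-10}$ on the circle, Rouché's theorem would give $F^2$ exactly one zero inside, counted with multiplicity. This is impossible for a square. So $|W(\zeta_0)|\ge e^{-10}$ at some $\zeta_0$ on the circle.

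*Growth.* The bound $|F(x+iy)|\le F(x)e^{\lambda y^2/2}$ holds for each component, and hence for their nonnegative combination. Also $\int_{-4}^4F\le K$. The mean value property on unit discs gives $|F|\le Ke^{8\lambda}$ on $|\zeta|\le3$. Therefore

$$|W|\le Ke^{16\lambda}\ \text{ on }|\zeta|\le3,\qquad \int_{-3}^3|W|\le Ke^{8\lambda}\eta.$$

*Back to the real line.* The subharmonic function $\log|W|$ is bounded at $\zeta_0$ by its average against the harmonic measure of the upper half-disc of radius $3$ (Ransford, 1995, Chapter 4). That measure gives the diameter a mass $\vartheta\ge c$, because $\zeta_0$ lies in a fixed compact subset of the half-disc. Its density on the diameter is at most the Poisson kernel of the half-plane, which is at most $1$. Jensen's inequality on the diameter gives

$$e^{-10}\le\big(Ke^{8\lambda}\eta/\vartheta\big)^{\vartheta}\big(Ke^{16\lambda}\big)^{1-\vartheta}\le Ke^{16\lambda}\eta^{c}.\qquad\square$$

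**Lemma 6** (Ridges must be covered)**.** *There is a universal $K_2$ with the following property. Let $r$ be a spherical Gaussian mixture with $\|r-\psi\|_1\le\sqrt{2\varepsilon}$, and put*

$$\rho=\frac{K_2}{\Delta}\sqrt{M/\ell}.$$

*The ridge points of size $\Delta$ at distance more than $\rho$ from every mean of $r$ have $\psi$-mass at most $K\varepsilon^{1/4}$.*

*Proof.* Take $\sigma=K/(\Delta\sqrt\ell)$, with $K$ so large that the factor in Lemma 5 is at least $c\varepsilon^{1/4}$. Let $r'$ be the part of $r$ made of components of width at least $\sigma$. Let $U$ be the union of the balls of radius $2\sigma\sqrt M$ about all the means. Since $\Pr(\|z\|^2>4M)\le2^{d/2}e^{-M}\le\varepsilon$, the other components put mass at most $\varepsilon$ outside $U$. Hence $\int_{U^c}|r'-\psi|\le3\sqrt\varepsilon$.

Choose $K_2$ so that $\rho\ge2\sigma\sqrt M+4/\Delta$. Split the ridge points in question into sets $G_{pq}$ according to their pair $p<q$, with corresponding vector $u_{pq}$. For fixed $\zeta\in[-4,4]$ the translates $G_{pq}+\zeta u_{pq}$ avoid $U$. They are also disjoint, since on each of them the two largest $v_l$ identify the pair. Integrating Lemma 5,

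$$c\varepsilon^{1/4}\sum_{p<q}\psi(G_{pq})\le\int_{-4}^4\sum_{p<q}\int_{G_{pq}+\zeta u_{pq}}|r'-\psi|\;\mathrm d\zeta\le24\sqrt\varepsilon.\qquad\square$$

**Lemma 7** (Large ridges of constant mass)**.** *Let $R\ge120$ and $d\ge200$. Put $s=R/(10\sqrt d)$, $\tau=1+\frac32s^2$ and $\Delta=s\sqrt{d/\tau}$. There are a finite list $(x_p,a_p)$ with $\|x_p\|\le R$ and a set $G$ of its ridge points of size $\Delta$ such that*

$$\psi(G)\ge c,\qquad \psi\le K(2\pi\tau)^{-d/2}\ \text{ on }G. \tag{9}$$

*Proof.* We have $\Delta^{-2}=100/R^2+3/(2d)$, so $\Delta\ge8$. Put $\alpha=3/2$. Let $(a_l,x_l)$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $\alpha a^{-\alpha-1}\mathrm da\otimes\mathcal N(0,s^2I_d)$. Define

$$\Gamma(\omega)=\Big(\mathbb E_{x\sim\mathcal N(0,s^2I_d)}e^{-\alpha\|\omega-x\|^2/2}\Big)^{1/\alpha}=\tau^{-d/(2\alpha)}e^{-\|\omega\|^2/(2\tau)},\qquad I=\int\Gamma.$$

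Thus $\Gamma/I$ is the density of $\mathcal N(0,\tau I_d)$. Draw $\omega$ from it, independently of the process.

*The process seen from $\omega$.* Given $\omega$, the mapping theorem shows that the numbers $\xi_l=v_l(\omega)/\Gamma(\omega)$ form a Poisson process with intensity $\alpha\xi^{-\alpha-1}\mathrm d\xi$. Their marks $x_l$ are independent, with law $\mathcal N(0,s^2I_d)$ tilted by $e^{-\alpha\|\omega-x\|^2/2}$. After ordering $\xi_1>\xi_2>\cdots$, we may therefore write

$$x_l=(1-1/\tau)\,\omega+(s/\sqrt\tau)\,z_l,$$

where the $z_l$ are independent standard Gaussians and $\omega$, $(\xi_l)$ and $(z_l)$ are independent. Campbell's formula gives $\mathbb E\sum_{\xi_l\le1}\xi_l^2=3$ and $\mathbb E\sum_{\xi_l>1}\xi_l=3$, so

$$\mathbb E\Big(\sum_l\xi_l^2\Big)^{1/2}\le5. \tag{10}$$

*A ridge occurs with constant probability.* Put $T=\sqrt{240/\delta_0}$. Consider the event that $\xi_1,\xi_2\in[T,2T]$, $\xi_3\le1$ and $\sum_{l\ge3}\xi_l^2\le6$. By independence on disjoint intervals and Markov's inequality, it has a universal probability $c_1>0$. Condition on $(\xi_l)$ in this event and check equation 7 for the pair $(1,2)$. The bound $|b|\le\log2$ is automatic.

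- We have $\mathbb E\|x_l\|^2\le\frac52ds^2=R^2/40$. So $x_1$ or $x_2$ leaves the ball of radius $R$ with probability at most $1/20$.
- The variable $\|x_1-x_2\|^2$ is $2\Delta^2/d$ times a chi-square variable with $d$ degrees of freedom. By Chebyshev's inequality it is below $\Delta^2$ with probability at most $8/d\le1/25$.
- The vectors $(x_1+x_2)/2-\omega$ and $x_l-\omega$ for $l\ge3$ are centred Gaussians with covariance at most $I_d$, independent of $x_1-x_2$. Given $x_1-x_2$ of norm at least $\Delta\ge8$, we thus have $|\beta|>1$ with probability at most $1/16$.
- Under the same conditioning, $\mathbb Ee^{8|u^\top(x_l-\omega)|}\le2e^{1/2}<4$ for $l\ge3$. So $\sum_{l\ge3}\xi_l^2e^{8|u^\top(x_l-\omega)|}$ exceeds $240=\delta_0T^2$ with probability at most $1/10$.

These failure probabilities sum to less than $\frac12$.

*A finite realization.* Keep only the points with $\|x_l\|\le R$ and $a_l\ge a_{\min}$. They are almost surely finite in number. Choose $a_{\min}>0$ so small that $\Pr(\min\{a_1,a_2\}<a_{\min})\le c_1/4$. From now on $h$ and $Z$ refer to the kept points. Let $G$ be the set of their ridge points of size $\Delta$ at which $\Gamma\le\sqrt h\le3T\Gamma$.

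Deleting points other than the top two preserves equation 7, so $\Pr(\omega\in G)\ge c_1/4$. In other words, $J=I^{-1}\int_G\Gamma$ has mean at least $c_1/4$. Equation 10 gives $\mathbb EZ\le5I$. Hence some realization satisfies

$$J\ge\frac{c_1}8+\frac{c_1}{40}\cdot\frac ZI.$$

For it, $Z\ge IJ\ge c_1I/8$ and $\psi(G)\ge IJ/Z\ge c_1/40$. On $G$ we have $\psi\le3T\Gamma/Z\le K\Gamma/I$, which proves equation 9. □

*Proof of the lower bounds in Theorem 1.* For each pair law below, suppose $e_C\le\varepsilon$. Some $C$-component mixture $r$ then has $\chi^2(\psi\|r)\le2\varepsilon$, so $\|r-\psi\|_1\le\sqrt{2\varepsilon}$ and Lemma 6 applies. Let $\mathbf e$ be the first coordinate vector and write $\omega=(\omega_1,\omega')$.

*The case $\ell\le24d$.* For small $\varepsilon_0$ this forces $d\ge200$. Suppose a set $G$ of ridge points of size $\Delta$ satisfies equation 9. By Lemma 6, $C$ balls of radius $\rho$ cover at least half of its mass. Therefore

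$$C\,(2\pi e\rho^2/d)^{d/2}\,(2\pi\tau)^{-d/2}\ge c.$$

Since $\rho^2\le Kd/(\ell\Delta^2)$, this gives $C\ge(c\Delta\sqrt{\tau\ell})^d$.

For $R\ge120$, Lemma 7 has $\Delta\sqrt\tau=R/10$, so $C\ge(cR\sqrt\ell)^d$.

Now take the two sums $\pm\mathbf e/2$ with $a_1=a_2$. Here $b=\omega_1$ and $\beta=-2\omega_1$, so the slab $G=\{|\omega_1|\le\frac12\}$ consists of ridge points of size $1$. The density $\psi$ is a fixed density in $\omega_1$ times a standard Gaussian in $\omega'$, so equation 9 holds with $\tau=1$. Hence $C\ge(c\sqrt\ell)^d$. This proves the two-point claim in the present case, and it covers $1\le R<120$ after reducing $c$.

*The case $\ell>24d$.* Put $s=\sqrt{\ell/24}\ge\sqrt d$ and $\Delta=\min\{R,s\}$. Let $o_1,\dots,o_n$ be a maximal $K_3s$-separated subset of the ball of radius $R/2$, where $K_3$ is a large universal constant. Comparing volumes,

$$n\ge\max\{1,(R/(2K_3s))^d\}\ge(cR/\Delta)^d.$$

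Use the $2n$ pair sums $o_i\pm\Delta\mathbf e/2$, all with $a_p=1$, and put

$$G_i=o_i+\{\omega:\ |\omega_1|\le1/(2\Delta),\ \|\omega'\|\le s\}.$$

On $G_i$, the two sums next to $o_i$ satisfy $|b|,|\beta|\le1$ and $v_p,v_q\ge e^{-s^2}$. A sum next to another centre $o_j$ lies at a distance $D\ge\|o_j-o_i\|/2\ge16$ from any point of $G_i$. It contributes at most $e^{-D^2+8D}\le e^{-\|o_j-o_i\|^2/8}$ to the sum in equation 7. At most $(2k+3)^d$ centres lie within $(k+1)K_3s$ of $o_i$. Since $d\le s^2$, the total contribution is at most

$$2\sum_{k\ge1}(2k+3)^de^{-k^2K_3^2s^2/8}\le\delta_0e^{-2s^2}$$

for large $K_3$. So $G_i$ consists of ridge points of size $\Delta$.

Subadditivity of the root gives $Z\le2n(2\pi)^{d/2}\le2ne^{s^2}$. The cross-section of $G_i$ contains a unit cube, so $\operatorname{vol}G_i\ge1/\Delta\ge e^{-s^2}$. Any subset of $G_i$ with half its volume therefore has $\psi$-mass at least

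$$\frac{e^{-3s^2}}{4n}=\frac{\varepsilon^{1/8}}{4n}.$$

For small $\varepsilon_0$ we have $\varepsilon^{1/8}/8>K\varepsilon^{1/4}$. By Lemma 6, for at least $n/2$ indices $i$ the $\rho$-balls about the means cover at least half the volume of $G_i$. Projecting along $\mathbf e$, each such $G_i$ meets at least $\frac12(s/\rho)^{d-1}$ balls. Since $\rho\le2K_2/\Delta$, no ball meets two of the $G_i$ when $K_3$ is large. Hence

$$C\ge\frac n4\,(cs\Delta)^{d-1}\ge\frac{(cRs)^d}{s\Delta}\ge\frac{(cR\sqrt\ell)^d}{\ell}.$$

For $R=1$ we have $n=\Delta=1$, so the construction is the two-point law. The first inequality then gives $C\ge(c\sqrt\ell)^{d-1}$ for $d\ge2$, and that claim is trivial for $d=1$. □

### A.3 RESAMPLING

*Proof of Proposition 1.* Let $U_\omega(q,k)=p_I(\omega)\phi^+_\omega(q)\phi^+_\omega(k)/f(\omega)$. By equation 1, $U_\omega$ has unit norm in $L^2(\mathcal P)$. Given the candidates $y_1,\dots,y_n$, the estimator in equation 4 averages $m$ independent positive terms $\bar\gamma U_{\omega_s}$. Each has norm $\bar\gamma$ and conditional mean

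$$\tilde\kappa=\frac1n\sum_{i=1}^n\gamma(y_i)U_{y_i}.$$

This is the ordinary importance-sampling estimate under $g_0$, so $\hat\kappa$ is unbiased at every $(q,k)$. In the norm of $L^2(\mathcal P)$,

$$\mathbb E\|\hat\kappa\|^2=\frac1m\,\mathbb E\bar\gamma^2+\Big(1-\frac1m\Big)\mathbb E\|\tilde\kappa\|^2.$$

We have $\mathbb E_{g_0}\gamma=\int f=\sqrt{S^*}$ and $\gamma=A\sqrt h/\sum_pv_p\le A$. Also $A^2\le P\sum_pa_p^2=P\|\kappa\|^2\le PS^*$. Hence $\mathbb E_{g_0}\gamma^2\le\sqrt P\,S^*$. Independence of the candidates gives

$$\mathbb E\bar\gamma^2\le S^*+\frac{\sqrt P\,S^*}n,\qquad \mathbb E\|\tilde\kappa\|^2\le\|\kappa\|^2+\frac{\sqrt P\,S^*}n.$$

Substitute these bounds, subtract $\|\kappa\|^2$, and use $S^*-\|\kappa\|^2=V(\psi^*)$. □
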